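\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, url}
\usepackage[margin=0.85in]{geometry}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{proposition}[thrm]{Proposition}
\newtheorem{qstn}[thrm]{Question}
\newtheorem{rmrk}[thrm]{Remark}

\newenvironment{proof}{\noindent {\bf Proof. }}{\hfill $\Box$ \par\medskip}

\newcommand{\Pmax}{P_{\max}}
\newcommand{\wmax}{w^{\max}}
\newcommand{\winit}{w_{\text{init}}}

\title{Exactness of a convex relaxation for speed planning\\ by one forward pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, direct proof of a theorem of Ardizzoni, Consolini, Laurini and Locatelli on planning the speed of a vehicle with limited power so as to minimize a combination of time and energy. The theorem provides conditions under which a convex relaxation of this non-convex problem is exact. We take any feasible speed profile of the relaxation and let a vehicle that obeys the power limit follow it as closely as it can. A telescoping sum shows that this vehicle has a strictly lower cost unless it never falls behind. The same inequality turns nearly optimal solutions of the relaxation into nearby, nearly optimal solutions of the original problem.
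\end{abstract}

\section{Introduction}

A vehicle on a given road can save energy by accepting a longer trip. Ardizzoni, Consolini, Laurini and Locatelli~\cite{ACLL} model the best compromise by the following problem, written here with forces per unit mass:
\begin{align}
& \min_{w,f}\ h\sum_{i=1}^{n-1} \left(\lambda M \max\{\eta f_i,f_i\} + \frac{1}{\sqrt{w_i}}\right) & \label{obj} \\
\textrm{such that} & & \nonumber \\
& w_1=\winit,\qquad w_{i+1} = a w_i + h(f_i-b_i) & \text{for } 1\le i<n, \label{dyn} \\
& 0\le w_i \leq \wmax_i & \text{for } 1\le i\le n, \label{speed} \\
& |f_i| \leq g\mu & \text{for } 1\le i<n, \label{force} \\
& f_i \leq p/\sqrt{w_i} & \text{for } 1\le i<n, \label{power}
\end{align}
where
\[
a=1-h\gamma,\qquad b_i=g(\sin\alpha_i+c),\qquad p=\Pmax/M.
\]
The road is sampled with step $h>0$. At sample $i$, the slope is $\alpha_i$, the squared speed is $w_i$, and the traction or braking force is $Mf_i$. The positive constants $M$, $\Pmax$, $g$, $\mu$ and $\gamma$ are the mass, the available power, the acceleration of gravity, the friction coefficient and the drag coefficient per unit mass. Further, $c\ge0$ is the rolling resistance coefficient, $\eta\in[0,1]$ is the recovered fraction of braking energy, and $\lambda\ge0$ is the price of energy in units of time. It is understood that $w_i>0$ for $i<n$, so that~\eqref{obj} is finite. The power limit~\eqref{power} is the only non-convex part of the model. The main theorem of~\cite{ACLL} gives conditions under which a convex relaxation nevertheless solves the problem.

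\subsection{Literature Review}

\subsubsection{Minimum-time speed planning}

When only time is minimized, under speed and acceleration bounds, the optimal profile is the largest feasible one. It is found by propagating the speed bounds forward and backward along the path~\cite{CLMP,lattice}. Our construction is a forward pass of this well-known kind. We apply it to a solution of the relaxation, and what has to be shown is that it lowers the cost.

\subsubsection{Exact convex relaxations}

The proof in~\cite{ACLL} is by contradiction and runs through five propositions. It selects the last index at which the power limit is violated, and then distinguishes whether this is the final step, whether the next force is below its bound, or whether the next force is saturated. A small perturbation excludes the first two cases. The third is excluded separately under each of two alternative hypotheses.

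Subsequent work~\cite{hidden} shows that the feasible region is a lattice, computes its extreme elements by bound tightening, and proves exactness of a relaxation built from the tightened bounds. That is a different relaxation from the one studied here (our account of this work rests on its abstract). For related models, Lu, Feng and Wu~\cite{LFW} argue with small variations propagated along the path, and Heuts and Donkers~\cite{HD} use Lagrangian duality. A similar relaxation was used earlier for jerk constraints in~\cite{jerk}.

\subsection{Statement of contribution}

\begin{enumerate}
\item We prove the exactness theorem~\cite[Propositions~3.6 and~3.7]{ACLL}, under both of its alternative hypotheses, from one inequality that holds at every feasible point of the relaxation (Proposition~\ref{prop:pass} and Theorem~\ref{thm:main}). The inequality follows from an induction and a telescoping sum. There is no extremal index, no small perturbation, and no special treatment of the final step or of saturated forces.
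\item Two counterexamples show that neither the assumption on the step nor the assumption on the power can be removed (Section~\ref{sec:counter}). They are not needed for the proof.
\end{enumerate}
The relaxation and the critical speed are taken from~\cite{ACLL}. The comparison of marginal costs expressed below as $L<K$ is also implicit in the perturbation used there. Comparing the slope of a penalty with a Lipschitz constant is the classical principle of exact penalization~\cite[Section~2.4]{Clarke}. No result from these works is used in our proofs.

\subsubsection{Paper organization}

Section~\ref{sec:relax} recalls the relaxation. Section~\ref{sec:main} contains the proof of exactness and the counterexamples, and Section~\ref{sec:concl} concludes.

\section{Convex relaxation of Problem (\ref{obj})--(\ref{power})}
\label{sec:relax}

Call $(w,f)$ a \emph{trajectory} if it satisfies~\eqref{dyn}--\eqref{force}. The relaxed problem of~\cite{ACLL} is
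\begin{equation}
\label{relax}
\begin{aligned}
& \min_{w,t,f}\ h\sum_{i=1}^{n-1} \bigl(\lambda M \max\{\eta f_i,f_i\} + t_i\bigr) \\
& \textrm{such that $(w,f)$ is a trajectory and}\quad t_i\ge 1/\sqrt{w_i},\quad t_i\ge f_i/p\quad\text{for } 1\le i<n.
\end{aligned}
\end{equation}
At an optimal solution, each $t_i$ equals the larger of its two lower bounds. Hence~\eqref{relax} amounts to minimizing, over all trajectories,
\[
J(w,f)=h\sum_{i=1}^{n-1}C(w_i,f_i),\qquad\text{where}\quad
C(x,y)=\lambda M\max\{\eta y,y\}+\max\left\{\frac1{\sqrt x},\frac yp\right\}.
\]
On trajectories that satisfy~\eqref{power}, $J$ coincides with the objective~\eqref{obj}. So the relaxation is exact if every minimizer of $J$ satisfies~\eqref{power}.

\section{Main results}
\label{sec:main}

Exactness follows from a positive answer to the next question.

\begin{qstn}
Can every trajectory that violates the power limit be replaced by one that respects it and has a smaller value of $J$?
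\end{qstn}

\subsection{Exactness conditions}

Let $\bar w=(p/(g\mu))^2$ be the critical squared speed, at which the bounds $g\mu$ and $p/\sqrt{\bar w}$ on the force agree. A step at full power takes the squared speed $x$ to $x+hq_i(x)$, where
\[
q_i(x)=\frac p{\sqrt x}-\gamma x-b_i .
\]
We use the two constants
\[
K=\lambda M+\frac1p,\qquad L=a\lambda M+\max\left\{\frac{h}{2\bar w^{3/2}},\frac ap\right\}.
\]
In the next proof, a second vehicle follows a given trajectory. It saves $K$ per unit of squared speed by which it ends a step behind, and pays at most $L$ per unit by which it starts a step behind.

\begin{proposition}
\label{prop:pass}
Assume that $a\ge0$ and that full power keeps the vehicle above the critical speed, that is,
\begin{equation}
\label{stay}
x+hq_i(x)>\bar w\qquad\text{whenever } i<n \text{ and } \bar w<x\le\wmax_i .
\end{equation}
Then, for every trajectory $(w,f)$, there is a trajectory $(z,u)$ that respects the power limit and satisfies $z\le w$ and
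\begin{equation}
\label{key}
J(z,u)+(K-L)\sum_{i=1}^n (w_i-z_i)\le J(w,f).
\end{equation}
\end{proposition}

\begin{proof}
Start from $z_1=w_1$, write $d_i=w_i-z_i$, and define
\[
r_i=f_i+\frac{a d_i}{h},\qquad u_i=\min\left\{r_i,\frac p{\sqrt{z_i}}\right\},\qquad z_{i+1}=az_i+h(u_i-b_i).
\]
Thus $r_i$ is the force needed to reach $w_{i+1}$ from $z_i$, and $u_i$ is this force cut off at the power limit. Constraints~\eqref{dyn} and~\eqref{power} hold by construction, and $d_{i+1}=h(r_i-u_i)\ge0$.

\smallskip
\emph{Feasibility.} We show by induction that, for every $i$,
\begin{equation}
\label{inv}
z_i=w_i\qquad\text{or}\qquad \bar w<z_i<w_i .
\end{equation}
If $z_i\le\bar w$, then $d_i=0$ and $r_i=f_i\le g\mu\le p/\sqrt{z_i}$, so that $u_i=f_i$ and $z_{i+1}=w_{i+1}$. If $z_i>\bar w$, then $z_{i+1}=\min\{w_{i+1},z_i+hq_i(z_i)\}$ satisfies~\eqref{inv} by~\eqref{stay}, and $\min\{f_i,0\}\le u_i\le p/\sqrt{z_i}<g\mu$. In both cases $u_i$ satisfies~\eqref{force}. By~\eqref{inv}, the recursion is well defined and $z$ satisfies~\eqref{speed}.

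\smallskip
\emph{Cost.} For every $i<n$,
\begin{equation}
\label{step}
hC(z_i,u_i)+Kd_{i+1}\ =\ hC(z_i,r_i)\ \le\ hC(w_i,f_i)+Ld_i .
\end{equation}
The equality holds because $C(x,y)=Ky$ for $y\ge p/\sqrt x$ (it is trivial if $u_i=r_i$). The inequality holds because passing from $(w_i,f_i)$ to $(z_i,r_i)$ raises $y$ by $ad_i/h$ and, by~\eqref{inv}, raises $1/\sqrt x$ by at most $d_i/(2\bar w^{3/2})$. Summing~\eqref{step} over $i$, with $d_1=0$ and $Ld_n\ge0$, gives~\eqref{key}.
\end{proof}

It only remains to check that the hypotheses of~\cite{ACLL} imply those of Proposition~\ref{prop:pass}, together with $L<K$.

\begin{thrm}[Ardizzoni, Consolini, Laurini, Locatelli]
\label{thm:main}
Assume that
\begin{equation}
\label{hcond}
a\bar w-hg(1+c)>\left(\frac{hp}{2D}\right)^{2/3},\qquad\text{where } D=\lambda\gamma\Pmax h+1-\lambda,
\end{equation}
the base of the fractional power being positive. Assume also one of the following:
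\begin{itemize}
\item[(A)] $q_i(\wmax_i)\ge0$ for all $i<n$;
\item[(B)] $q_i(m_i)\ge0$ for all $i<n$ with $\wmax_i>\bar w$, where $m_i=(\bar w+hb_i)/a$.
\end{itemize}
Then every optimal solution $(w,t,f)$ of~\eqref{relax} has $t_i=1/\sqrt{w_i}$ for all $i<n$, and $(w,f)$ is feasible and optimal for Problem~\eqref{obj}--\eqref{power}.
\end{thrm}

\begin{proof}
Condition~\eqref{hcond} gives $a>0$, $m_i>0$ and $h/(2\bar w^{3/2})<D/p\le h\gamma\lambda M+1/p$. Since also $a/p<1/p$, we obtain $L<(a+h\gamma)\lambda M+1/p=K$.

To check~\eqref{stay}, let $\bar w<x\le\wmax_i$. There is nothing to prove if $q_i(x)\ge0$. Otherwise, since $q_i$ is decreasing, we are in case (B) and $x>m_i$. Then $x+hq_i(x)>ax-hb_i>\bar w$.

Now let $(w,f)$ minimize $J$. Inequality~\eqref{key} forces $z=w$, and then $u=f$ by~\eqref{dyn}. Hence $(w,f)$ satisfies~\eqref{power}, and the claims follow from Section~\ref{sec:relax}.
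\end{proof}

\begin{rmrk}
The proof uses only $a\ge0$, condition~\eqref{stay} and $L<K$. Under these weaker assumptions, \eqref{key} also covers approximate solutions. If a trajectory $(w,f)$ is $\varepsilon$-optimal for the relaxation, then $(z,u)$, computed in $O(n)$ operations, is feasible and $\varepsilon$-optimal for the original problem, and $\sum_i|w_i-z_i|\le\varepsilon/(K-L)$.
\end{rmrk}

\begin{rmrk}
\label{rem:sign}
Two degenerate cases can be treated in the same way.

(i) The theorem also holds for $\gamma=0$. In that case $L=K$ and $h/(2\bar w^{3/2})<1/p$, and summing~\eqref{step} gives $J(z,u)+Kd_n\le J(w,f)$. If $d_n=0$ but $z\ne w$, then $d_i>0=d_{i+1}$ for some $i$. The second maximum in $C(z_i,r_i)$ is then $1/\sqrt{z_i}$, so the inequality in~\eqref{step} is strict. Thus $z\ne w$ always implies $J(z,u)<J(w,f)$.

(ii) For $D<0$, one could read~\eqref{hcond} with a real cube root, and it would still give $a\bar w>hg(1+c)$. If $\mu\le2$, this yields $h/(2\bar w^{3/2})=hg\mu/(2p\bar w)<1/p$, and the proof goes through. For unrestricted $\mu$, this reading makes the statement false, as the first example below shows.
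\end{rmrk}

\subsection{Counterexamples}
\label{sec:counter}

The data in both examples are chosen to be checked by hand and are not meant to be realistic. We take $h=1$ and $c=\eta=0$.

\paragraph{The condition $L<K$ cannot be removed.}
Let $n=3$, $\alpha_i=0$, $\gamma=0.99$, $p=g\mu=1000$, $\lambda M=10^{-4}$ and $\winit=\wmax_i=1600$. Then $\bar w=1$, $m_i=100$ and $q_i(m_i)=1$, so (B) holds, and with it~\eqref{stay}. The power limit imposes $w_2=16+f_1\le41$. Hence every feasible point of the original problem costs at least $1/40+1/\sqrt{41}>0.18$. However, the trajectory $w=(1600,64,0.64)$, $f=(48,0)$ has
\[
J=0.0048+0.048+0.125<0.18,
\]
so the relaxation is not exact. With $g=10^{-3}$ and $\lambda=10^7$ we have $D=1.099-10^7<0$. The left-hand side of~\eqref{hcond} is then $0.009$, while its right-hand side, read as in Remark~\ref{rem:sign}(ii), is below $0.002$.

\paragraph{Condition~\eqref{stay} cannot be replaced by feasibility.}
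Question~3.9 of~\cite{ACLL} asks whether the relaxation is exact whenever the original problem is feasible. It is not, even under~\eqref{hcond}. Let $n=11$, $\lambda=0$, $g=4$, $\mu=1/4$, $p=3$ and $\winit=\wmax_i=10$. Let $\sin\alpha_i=1/2$ for $i\le9$ and $\alpha_i=0$ otherwise. Then $\bar w=9$, and~\eqref{hcond} holds for small $\gamma$.

For $\gamma=0$, the forces $f=(1,\ldots,1)$ give a trajectory with $w_i=11-i$ for $i\le10$, of cost
\[
J_0=\frac13+\sum_{k=1}^9\frac1{\sqrt k}.
\]
Put $\delta=1-3/\sqrt{10}>0$. The original problem is feasible, with forces $(1-\delta,1,\ldots,1)$. For any $\gamma\ge0$, each of its feasible points has $f_1\le1-\delta$, and hence $w_i\le11-i-\delta$ for $2\le i\le10$. Its cost is therefore at least
\[
\frac{1-\delta}3+\sum_{k=1}^9\frac1{\sqrt{k-\delta}}\ \ge\ J_0-\frac\delta3+\frac\delta2\ =\ J_0+\frac\delta6 .
\]
For small $\gamma>0$, the two force sequences remain feasible for their respective problems, and by continuity the first costs less than $J_0+\delta/6$. So the relaxation is not exact.

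\section{Conclusions and future developments}
\label{sec:concl}

The relaxation charges the price $K$ for each unit of squared speed gained by exceeding the power limit. Above the critical speed, this unit is worth at most $L<K$ at the next step. Adding up these comparisons along one forward pass proves the exactness theorem of~\cite{ACLL}. As in that paper, the final speed is free. The forward pass may lower it, so a natural next step is to find a similarly short argument for problems with a prescribed final speed.

\end{document}
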